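# The Crossbar Complexity of Asymptotically Stable Analog Networks for Exact $L_1$-Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Basis pursuit (BP) recovers a sparse signal from an observation and an $m\times n$ dictionary $\Phi$. Wang, Feng and Leung proposed an analog BP network of circuit complexity $O(mn)$ and stated that it is globally asymptotically stable. We determine the cost of such stability. We consider continuous, time-invariant networks with any number of neurons that access the dictionary through $p\le n-m$ products with $\Phi$ and $q$ products with $\Phi^T$. Every equilibrium must output a BP solution, for every dictionary of full row rank. Fix a dictionary for which BP recovers all $k$-sparse signals. We prove that global asymptotic stability on these signals requires $q\ge k+1$. If $q<k$, the state cannot even settle uniformly over the $k$-sparse signals with observations in the unit ball. We then construct a network with $p=q=k+1$. Once a single parameter is large enough, it is globally exponentially stable on all $k$-sparse signals, with constants independent of the signal.

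## I. Introduction

Many tasks in signal processing ask for a sparse vector $x\in\mathbb R^n$ that explains an observation $b\in\mathbb R^m$ through a dictionary $\Phi\in\mathbb R^{m\times n}$ of rank $m<n$. The standard convex model is basis pursuit (BP):
$$\min\ \|x\|_1\quad\text{s.t.}\quad \Phi x=b. \tag{1}$$
Replacing the constraint by a quadratic penalty gives the LASSO, whose solution is biased.

Analog networks have been developed for both models. For the LASSO, the locally competitive algorithm (LCA) [2] converges globally when the solution is unique, and exponentially under further conditions [3]. Recent work gives semiglobal exponential rates for a primal-dual LASSO flow under margin and rank conditions [4], and a fixed-time Newton flow for the ridge-regularized LASSO [5].

For BP, there are projection networks [6] and combinations of the LCA with the Lagrange programming neural network (LPNN) [7]. Wang, Feng and Leung [1] modified the LPNN-LCA dynamics (see also [8]). They state three properties: every equilibrium solves (1), the circuit complexity is $O(mn)$, and the network is globally asymptotically stable.

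Their Lyapunov argument gives stability and convergence. It does not give asymptotic stability, because a sparse solution has a continuum of multipliers, and each one is an equilibrium. Demanet and Zhang [9] describe the same continuum for the Douglas–Rachford iteration. The distinction matters for real-time use, since guarantees such as those in [10] start from a locally exponentially stable equilibrium. One might hope to remove the continuum with more neurons or better activation functions. We show that the resource needed is more copies of the dictionary.

A *crossbar* is an array of $mn$ synapses that multiplies one vector by $\Phi$ (a forward crossbar) or by $\Phi^T$ (a feedback crossbar). Let $p$ and $q$ be their numbers. The network of [1] has $p=q=1$. We call a network *exact* if all its equilibria solve (1), for every dictionary. We call $\Phi$ *$k$-good* if every $x$ with at most $k$ nonzero entries is the unique solution of (1) for $b=\Phi x$. For a $k$-good dictionary, and exact continuous networks with $p\le n-m$, we prove the following.

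(i) Global asymptotic stability on all $k$-sparse signals requires $q\ge k+1$. If $q=1$, no nonzero $k$-sparse signal has even a locally asymptotically stable equilibrium.

(ii) If $q<k$, the worst-case speed of the state, over $k$-sparse signals with $\|b\|<1$, is not integrable in time. Hence the state has no uniform exponential or fixed-time guarantee.

(iii) An explicit exact network with $p=q=k+1$ and a sufficiently large parameter is globally exponentially stable, uniformly over all $k$-sparse signals. Thus (i) is sharp when $k<n-m$.

The closest impossibility result that we know is due to Richert and Cortés [11]. They use unbounded solution sets of perturbed linear programs to rule out input-to-state stability. Our bounds concern unperturbed problems, allow any encoding of the state, and count hardware. They do not follow from the discontinuity of the multiplier alone, since the network in (iii) overcomes that discontinuity. They also differ from classical matrix-vector lower bounds [12], which use a hard matrix and end once the matrix could have been read. Ours hold for each fixed dictionary and over infinite time. Restart schemes such as [13] do achieve uniform linear rates, but they use schedules that rely on a promise about the dictionary.

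We borrow the use of indistinguishable matrices from [12], and the use of degree theory as an obstruction to stability from [14], [15]. Section II fixes the model. Section III proves the lower bounds. Section IV constructs the matching network, Section V proves its stability, and Section VI concludes.

## II. Background

### A. Notation

A dictionary always has rank $m$. We write $\|\cdot\|$ for the Euclidean norm and $(a)_+=\max(a,0)$. For $\theta\ge0$, the soft threshold $T_\theta(u)=\operatorname{sign}(u)(|u|-\theta)_+$ acts entrywise. It satisfies
$$u-T_\theta(u)\in\theta\,\partial\|T_\theta(u)\|_1, \tag{2}$$
where $\partial\|x\|_1$ is the subdifferential of the $l_1$-norm at $x$.

### B. Dual Certificates

Let $D=\{\lambda:\|\Phi^T\lambda\|_\infty\le1\}$. This is a polytope with $0$ in its interior. Let $D(b)$ be the face on which $b^T\lambda$ is maximal. The *level* of $b$ is $m-\dim D(b)$, and $B_j$ is the set of observations of level $j$. We use three standard facts from linear programming [16].

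- **(D1)** A vector $x$ solves (1) if and only if $\Phi x=b$ and $\Phi^T\lambda\in\partial\|x\|_1$ for some $\lambda$. For each solution, these *certificates* $\lambda$ form exactly $D(b)$.
- **(D2)** If $G$ is a face of dimension $m-j$, then $\{b:D(b)=G\}$ is relatively open in $B_j$. Its closure contains every $b$ with $D(b)\supseteq G$.
- **(D3)** Every $b\in B_j$ has a solution with at most $j$ nonzero entries, by Carathéodory's theorem. A unique solution has exactly $j$, by strict complementarity.

If $\Phi$ is $k$-good, then $k<m$ and $B_j=\{\Phi x:\|x\|_0=j\}$ for $j\le k$. In that case the level is just the sparsity.

### C. Crossbar Networks

A *network* assigns to each dictionary a system
$$\dot w=F_\Phi(w,b),\qquad x=X_\Phi(w,b),\qquad w\in\mathbb R^N,$$
where $N$ is arbitrary and $F_\Phi$ is continuous.

The network has *type* $(p,q)$, with $q\ge1$, if there are crossbar inputs $Z=Z_\Phi(w,b)\in\mathbb R^{n\times p}$ and $Y=Y_\Phi(w,b)\in\mathbb R^{m\times q}$ with the following two properties. First, $Y$ is continuous in $(w,b)$. Second, every dictionary $\Psi$ with
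$$\Psi Z=\Phi Z,\qquad \Psi^TY=\Phi^TY \tag{3}$$
satisfies $F_\Psi(w,b)=F_\Phi(w,b)$ and $X_\Psi(w,b)=X_\Phi(w,b)$. The network is *exact* if, for all $\Phi$ and $b$, the output at every equilibrium solves (1).

This covers any continuous processing before, between and after the crossbars. For example, the network of [1] is
$$x=T_1(u),\qquad \dot u=M:=x-u-\Phi^T\lambda,\qquad \dot\lambda=\Phi(x+M)-b.$$
It is exact and has type $(1,1)$, with $Y=\lambda$ and $Z=x+M$.

Even the projection of a vector $v$ onto $\{z:\Phi z=b\}$ costs only one crossbar of each kind. Take $Y=(\Phi\Phi^T)^{-1}(\Phi v-b)$ and $Z=v-\Phi^TY$. Under (3), $Z$ is also the projection for $\Psi$.

### D. Index of an Equilibrium

An asymptotically stable equilibrium of a continuous vector field on $\mathbb R^N$ is isolated and has index $(-1)^N$ [14, Thm. 52.1]. By Kurzweil's converse Lyapunov theorem [17], this does not require unique trajectories. Homotopy invariance and additivity of the Brouwer degree give the following.

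**(P)** Let $w$ be an isolated equilibrium for $b$ with nonzero index, and let $O$ be a small ball around $w$. Then every $b'$ sufficiently close to $b$ has an equilibrium in $O$. If all equilibria for $b'$ are isolated, one of those in $O$ has nonzero index.

## III. Development of the Lower Bounds

Throughout this section, the network is exact and of type $(p,q)$ with $p\le n-m$, and $\Phi$ is any fixed dictionary. Some restriction on $p$ is needed, because $n$ forward crossbars reveal all of $\Phi$.

### A. Certificates at an Equilibrium

A network need not store a multiplier. The first lemma shows that, at rest, its feedback inputs must still span one.

**Lemma 1:** *If $w$ is an equilibrium for $b$, then the range of $Y(w,b)$ meets $D(b)$.*

Proof: The claim is trivial if $b=0$ or $\operatorname{range}Y=\mathbb R^m$, so assume neither holds. Let $x$ be the output. For every dictionary $\Psi$ satisfying (3), $w$ is an equilibrium with the same output. By exactness, $x$ solves BP for every such $\Psi$.

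We first show that $x\in\operatorname{range}Z$. Otherwise choose $\eta\perp\operatorname{range}Z$ with $\eta^Tx\ne0$, and a nonzero $\zeta\perp\operatorname{range}Y$. For small $t\ne0$, the matrix $\Psi=\Phi+t\zeta\eta^T$ has rank $m$ and satisfies (3), but $\Psi x\ne b$. This is a contradiction.

Since $x\notin\ker\Phi$ and $p\le n-m$, the range of $Z$ cannot also contain $\ker\Phi$. Fix $h_0\in\ker\Phi\setminus\operatorname{range}Z$.

Next we show that $x$ solves the relaxed problem
$$\min\ \|x'\|_1\quad\text{s.t.}\quad Y^T\Phi x'=Y^Tb. \tag{4}$$
Otherwise there is an $h$ with $Y^T\Phi h=0$ and $\|x+h\|_1<\|x\|_1$. Adding a small multiple of $h_0$, we may assume $h\notin\operatorname{range}Z$. Both $h$ and $h_0$ then define nonzero functionals on $(\operatorname{range}Z)^\perp$. So this space contains an $\eta$ with $\eta^Th=1$ and $\eta^Th_0\ne0$. Put
$$\Psi=\Phi-(\Phi h)\eta^T.$$
This matrix satisfies (3). To check its rank, suppose $\Psi^T\lambda=0$, that is, $\Phi^T\lambda=(\lambda^T\Phi h)\eta$. Pairing with $h_0$ gives $\lambda^T\Phi h=0$, so $\Phi^T\lambda=0$ and $\lambda=0$. Thus $\Psi$ is a dictionary. But $\Psi h=0$, so $x$ is not optimal for $\Psi$, a contradiction.

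The optimality condition for (4) gives an $\alpha$ with $\Phi^TY\alpha\in\partial\|x\|_1$. By (D1), $Y\alpha\in D(b)$. $\blacksquare$

For a face $H$ of $D$, let $P_H$ be the orthogonal projector whose kernel is the space of directions parallel to $H$. For an equilibrium $w$ at $b$, define
$$r(w,b)=\operatorname{rank}\big(P_{D(b)}Y(w,b)\big)\le q .$$
If $b\ne0$ and $\lambda\in D(b)$, then $b^TP_{D(b)}\lambda=b^T\lambda>0$. Hence Lemma 1 gives $r(w,b)\ge1$. The next lemma shows that an arbitrarily small change of $b$ can force this rank to grow.

**Lemma 2:** *Let $w$ be an equilibrium for $b\in B_j$, and let $1\le j<j'\le m$. There are a face $G\subset D(b)$ of dimension $m-j'$ and a neighborhood of $(w,b)$ with the following property. If $(w',b')$ lies in this neighborhood, $w'$ is an equilibrium for $b'$, and $D(b')=G$, then*
$$r(w',b')\ge r(w,b)+1 .$$

Proof: Write $H=D(b)$, $Y=Y(w,b)$ and $r=r(w,b)$. By Lemma 1, some $\lambda=Y\alpha_1$ lies in $H$. Since $P_H\lambda\ne0$, we can choose $\alpha_2,\dots,\alpha_r$ so that $P_HY\alpha_1,\dots,P_HY\alpha_r$ are linearly independent.

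The facets of a polytope of positive dimension have no common point. So some facet of $H$ misses $\lambda$. Let $G$ be a face of that facet with dimension $m-j'$.

The projector $P_G$ takes a single value $v$ on $G$. Since $D\cap\operatorname{aff}G=G$, we have $\lambda\notin\operatorname{aff}G$, and therefore $v-P_G\lambda\ne0$. On the other hand, $P_HP_G=P_H$ and $P_H$ is constant on $H$, so $P_H(v-P_G\lambda)=0$.

Thus $v-P_GY\alpha_1$ is a nonzero vector in $\ker P_H$, while the vectors $P_GY\alpha_i$ have independent images under $P_H$. It follows that
$$v,\ P_GY\alpha_1,\ \dots,\ P_GY\alpha_r$$
are linearly independent. By continuity, they remain independent when $Y$ is replaced by $Y'=Y(w',b')$, for $(w',b')$ near $(w,b)$.

If $w'$ is an equilibrium and $D(b')=G$, Lemma 1 gives $v\in\operatorname{range}(P_GY')$. This range then contains $r+1$ independent vectors. $\blacksquare$

### B. Asymptotic Stability

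Call $b$ *regular* if all equilibria for $b$ are isolated and at least one is asymptotically stable. Global asymptotic stability at $b$ implies that $b$ is regular.

**Theorem 1:** *Consider an exact network of type $(p,q)$ with $p\le n-m$, and any dictionary.*

*(a) The regular observations are dense in $B_j$ for at most $q-1$ of the levels $j=1,\dots,m-1$.*

*(b) If $q=1$, no observation of level $1,\dots,m-1$ has an asymptotically stable equilibrium.*

Proof: Suppose regular observations are dense at levels $1\le j_1<\dots<j_s<m$, and put $j_{s+1}=m$. Choose a regular $b_1\in B_{j_1}$ and an asymptotically stable equilibrium $w_1$. Its index is nonzero, and $r(w_1,b_1)\ge1$.

Suppose that, for some $i\le s$, we have an isolated equilibrium $w_i$ of nonzero index at $b_i\in B_{j_i}$, with $r(w_i,b_i)\ge i$. Apply Lemma 2 with $j'=j_{i+1}$ to obtain a face $G$. By (D2), there are observations $b_{i+1}$ arbitrarily close to $b_i$ with $D(b_{i+1})=G$. If $i<s$, they can be chosen regular.

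By (P), such a $b_{i+1}$ has an equilibrium $w_{i+1}$ as close to $w_i$ as we wish, with nonzero index if $i<s$. Lemma 2 gives $r(w_{i+1},b_{i+1})\ge i+1$. After $s$ steps we obtain $q\ge s+1$, which proves (a).

For (b), a single step from the given stable equilibrium to level $m$ would give $q\ge2$. That step does not use density or regularity. $\blacksquare$

The failure in (a) is not confined to exceptional signals. At each remaining level, it occurs on a nonempty relatively open set of observations.

### C. Convergence Time

A designer might accept a continuum of equilibria and ask only for a uniform settling time. This is also impossible with few crossbars.

**Theorem 2:** *Consider an exact network of type $(p,q)$ with $p\le n-m$, any dictionary, and a fixed initial state. Assume that each trajectory $w(t;b)$ is unique and exists for all $t\ge0$. Let $1\le j\le m-q$, let $U$ be any open set that meets $B_j$, and put*
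$$\mathcal C=U\cap(B_j\cup\dots\cup B_{j+q}).$$
*Then $w(t;b)$ does not converge uniformly in $b\in\mathcal C$ as $t\to\infty$. In particular,*
$$\int_0^\infty\sup_{b\in\mathcal C}\|\dot w(t;b)\|\,dt=\infty. \tag{5}$$

Proof: Unique trajectories depend continuously on $b$. A uniform limit $w_\infty(b)$ would therefore be continuous on $\mathcal C$, and each $w_\infty(b)$ would be an equilibrium.

Start at any $b\in U\cap B_j$, where $r(w_\infty(b),b)\ge1$. By Lemma 2, (D2) and continuity, we can move to the next level within $U$ and increase $r$. After $q$ moves we have $r\ge q+1$, which is impossible. Finally, a finite integral in (5) would imply uniform convergence. $\blacksquare$

Claim (ii) of the Introduction is the case where $j=1$ and $U$ is the open unit ball.

If $F_\Phi$ is Lipschitz, then $\|\dot w\|$ is at most a constant times the distance to the equilibrium set. So the worst-case distance to that *set* is not $O(t^{-1-\epsilon})$ for any $\epsilon>0$. The same proof applies to the iteration $w\leftarrow w+\mu F_\Phi(w,b)$, with a sum in place of the integral.

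## IV. Development of a Matching Network

### A. The Layered Dynamics

Lemma 2 suggests keeping a separate certificate for each sparsity level. We split $x$ into layers, as in the Lovász extension [18], and scale each certificate by the height of its layer. One further unit drives the search and fades out once $x$ is certified.

Fix $1\le k<m$ and $R>0$. The state is $w=(x,y,d_1,\dots,d_k)$, with $x,d_i\in\mathbb R^n$ and $y\in\mathbb R^m$. The output is $x$.

Let $a_1\ge\dots\ge a_n$ be the sorted magnitudes of $x$. For $i\le k$, define
$$\delta_i=a_i-a_{i+1},\qquad \sigma_i=T_{a_{i+1}}(x)-T_{a_i}(x).$$
Then $\sum_i\sigma_i=T_{a_{k+1}}(x)$. If $\delta_i>0$, then $\sigma_i=\delta_is_i$, where $s_i$ holds the signs of the $i$ entries of largest magnitude and is zero elsewhere.

Define $g_i\in\mathbb R^n$ entrywise by
$$g_{ij}=\sigma_{ij}-(\delta_i-|\sigma_{ij}|)\frac{d_{ij}}{\delta_i+|d_{ij}|},$$
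with $g_i=0$ if $\delta_i=0$. Thus
$$g_i\in\delta_i\,\partial\|s_i\|_1\quad\text{whenever }\delta_i>0. \tag{6}$$
Finally, let
$$\theta=a_{k+1}+\sum_{i=1}^k\|T_{R\delta_i}(d_i)\|,\qquad \xi=T_\theta(x+\Phi^Ty),\qquad e=b-\Phi\xi,$$
$$\gamma=\big(\|x-\xi\|^2-(\|y\|+R\theta)\|e\|\big)_+,\qquad Q=\|x-\xi\|^2+\|y\|^2+\theta^2+\|e\|^2 .$$
The dynamics are
$$\dot x=\frac{\gamma}{Q}(\xi-x),\qquad \dot y=e,\qquad \dot d_i=g_i-\Phi^T\Phi d_i-T_{R\delta_i}(d_i), \tag{7}$$
with $\dot x=0$ if $Q=0$.

The $y$-equation is a continuous linearized Bregman flow [19], used here to compute a proximal step from $x$. The factor $\gamma$ lets $x$ move only when this step is accurate enough. It is modelled on the error criterion of Solodov and Svaiter [20].

### B. Properties Analysis

**Theorem 3:** *For every $R>0$, network (7) is exact and has type $(k+1,k+1)$. For each dictionary, its vector field is globally Lipschitz and positively homogeneous of degree one in $(w,b)$.*

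Proof: The crossbar inputs are $Z=(\xi,d_1,\dots,d_k)$ and $Y=(y,\Phi d_1,\dots,\Phi d_k)$. Homogeneity is immediate.

Sorting and thresholding are Lipschitz. The function $\beta d/(\delta+|d|)$ has all partial derivatives bounded by $1$ on $0\le\beta\le\delta$, so $g_i$ is Lipschitz. As a function of $(x-\xi,y,\theta,e)$, the velocity $\dot x$ is homogeneous of degree one and locally Lipschitz away from the origin. Hence it is globally Lipschitz.

At an equilibrium, $e=0$. Then $\gamma=\|x-\xi\|^2$, and $\dot x=0$ forces $x=\xi$. So $\Phi x=b$, and (2) gives $\Phi^Ty\in\theta\,\partial\|x\|_1$. If $\theta>0$, then $y/\theta$ is a certificate.

If $\theta=0$, then $i=\|x\|_0$ is at most $k$. The case $x=0$ is trivial. Otherwise $\delta_i>0$, $s_i=\operatorname{sign}(x)$ and $\Phi^T\Phi d_i=g_i$. By (6), $\Phi d_i/\delta_i$ is a certificate. $\blacksquare$

Outside the crossbars, (7) needs only $O(kn)$ scalar operations. Its circuit complexity is therefore $O(kmn)$.

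We also need the gradient structure of (7). For $s\in\{0,\pm1\}^n$ with support $S$, put
$$E_s(d)=\tfrac12\|\Phi d\|^2-s^Td+\sum_{j\notin S}\big(|d_j|-\log(1+|d_j|)\big).$$
For fixed $x$, the $d_i$-equation is the gradient flow of the convex function
$$\delta_i^2E_{s_i}(d/\delta_i)+\tfrac12\|T_{R\delta_i}(d)\|^2, \tag{8}$$
read as $\frac12\|\Phi d\|^2+\frac12\|d\|^2$ when $\delta_i=0$. For fixed $x,d_1,\dots,d_k$, the $y$-equation is the gradient flow of the convex function $\frac12\|T_\theta(x+\Phi^Ty)\|^2-b^Ty$.

## V. Global Stability Analysis

We first specify how large $R$ must be. The directional derivative of the $l_1$-norm at a vector with sign pattern $s$ is
$$f_s(h)=s^Th+\sum_{j\notin S}|h_j| .$$
Call $s$ *recoverable* if $f_s(h)>0$ for all nonzero $h\in\ker\Phi$. The sign pattern of a unique solution is recoverable. Setting entries of $s$ to zero cannot decrease $f_s$, so it preserves recoverability. Testing $\pm h$ shows that the columns on the support of a recoverable pattern are independent.

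For recoverable $s$, the function $(f_s(h))_++\|\Phi h\|$ is positive on the unit sphere. There are finitely many patterns, and $f_s(h)\le\|x^*+h\|_1-\|x^*\|_1$ when $s=\operatorname{sign}(x^*)$. Hence one constant $C=C(\Phi)$ gives
$$\|x'-x^*\|\le C\big[(\|x'\|_1-\|x^*\|_1)_++\|\Phi x'-b\|\big] \tag{9}$$
for all $x'$ and all $b$ with a unique solution $x^*$.

For recoverable $s$, the convex function $E_s$ tends to $+\infty$ along every ray $td$. The growth is quadratic if $\Phi d\ne0$, and has asymptotic slope $f_s(-d)>0$ otherwise. So $E_s$ has a minimizer $d(s)$. Define
$$R_0(\Phi)=\max\Big\{\max_{\lambda\in D}\|\lambda\|,\ \max_{s\text{ recoverable}}\|d(s)\|_\infty\Big\}.$$

The next lemma uses the monotonicity argument of [1], applied to the output alone.

**Lemma 3:** *If $R\ge R_0(\Phi)$ and $x^*$ is any solution of (1), then along (7),*
$$\frac{d}{dt}\,\tfrac12\|x-x^*\|^2\le-\|\dot x\|^2 .$$

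Proof: Let $\lambda\in D(b)$. By (2) and monotonicity of the subdifferential,
$$(x-\xi+\Phi^Ty-\theta\Phi^T\lambda)^T(\xi-x^*)\ge0 .$$
Since $\Phi(\xi-x^*)=-e$ and $\|\lambda\|\le R$, this gives
$$(x-\xi)^T(x-x^*)\ge\|x-\xi\|^2-(\|y\|+R\theta)\|e\| .$$
The derivative in question is therefore at most $-\gamma^2/Q$. Also $\|\dot x\|^2\le\gamma^2/Q$, because $\|x-\xi\|^2\le Q$. $\blacksquare$

The following form of the invariance principle allows the observation to vary.

**Lemma 4:** *Let $w_\nu$ be trajectories of (7) for observations $b_\nu$, on intervals $[0,L_\nu]$ with $L_\nu\to\infty$. Suppose that $\|\dot w_\nu(0)\|$, $\sup_t\|w_\nu(t)-w_\nu(0)\|$ and $\int\|\dot x_\nu\|^2dt$ are bounded independently of $\nu$. Then, along a subsequence, there are $t_\nu\in[0,L_\nu]$ with $\dot w_\nu(t_\nu)\to0$.*

Proof: By the pigeonhole principle, there are intervals $[t_\nu-\sqrt{L_\nu},t_\nu]\subset[0,L_\nu]$ on which $\int\|\dot x_\nu\|^2dt\to0$. Put
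$$\Delta_\nu(t)=w_\nu(t_\nu+t)-w_\nu(0),\qquad F_\nu(\Delta)=F_\Phi(w_\nu(0)+\Delta,b_\nu).$$
The fields $F_\nu$ have a common Lipschitz constant and are bounded at $0$. The curves $\Delta_\nu$ are uniformly bounded, and hence uniformly Lipschitz. By the Arzelà–Ascoli theorem, along a subsequence both converge locally uniformly. The limit is a bounded solution of $\dot\Delta=F_\infty(\Delta)$ on $(-\infty,0]$ whose $x$-block is constant.

A locally uniform limit of gradients of convex functions is again such a gradient. So each $d_i$-block of the limit is a bounded trajectory $z$ of a convex gradient flow on $(-\infty,0]$.

Any such trajectory is constant. Indeed, the flow is nonexpansive, so $\|\dot z\|$ is nonincreasing in time. The energy is bounded on the trajectory, so $\int_{-\infty}^0\|\dot z\|^2dt<\infty$. Together these force $\dot z=0$.

With the $x$- and $d_i$-blocks constant, the same argument applies to the $y$-block. Hence $\dot w_\nu(t_\nu)=F_\nu(\Delta_\nu(0))\to0$. $\blacksquare$

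**Theorem 4:** *Let $\Phi$ be any dictionary, and let $R\ge R_0(\Phi)$ in (7).*

*(a) For every $b$ and every initial state, the trajectory is bounded and $x(t)$ converges to a solution of (1).*

*(b) There are $K,\rho>0$, depending only on $\Phi$, $k$ and $R$, with the following property. If (1) has a unique solution and this solution has at most $k$ nonzero entries, then (7) has a unique equilibrium $w^*$, and every trajectory satisfies*
$$\|w(t)-w^*\|\le K\exp(-\rho t)\,\|w(0)-w^*\| .$$

Proof of (a): By Lemma 3, $x$ is bounded and $\int_0^\infty\|\dot x\|^2dt<\infty$. Rewrite the other equations as
$$\dot d_i=-(\Phi^T\Phi+I)d_i+\big[g_i+d_i-T_{R\delta_i}(d_i)\big],$$
$$\dot y=-\Phi\Phi^Ty+b-\Phi x+\Phi\big[x+\Phi^Ty-\xi\big]. \tag{10}$$
The entries of the first bracket are at most $(1+R)\delta_i$ in magnitude, so $d_i$ and $\theta$ are bounded. The entries of the second are at most $\theta$ in magnitude, so $y$ is bounded.

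By Lemma 4, the closure of the trajectory contains an equilibrium. Its output $\bar x$ solves (1) by Theorem 3. The distance $\|x(t)-\bar x\|$ is nonincreasing and has infimum zero, so it tends to zero.

Proof of (b): Let $\mathcal A$ be the set of observations in (b). Below, the positive constants $c$, $C$ and $C_1$ depend only on $\Phi$, $k$ and $R$.

For $b\in\mathcal A$ with solution $x^*$, all layers $s_i$ of $x^*$ are recoverable. Put $y^*=0$ and $d_i^*=\delta_id(s_i)$, with $d_i^*=0$ if $\delta_i=0$. Since $R\ge R_0$, we have $T_{R\delta_i}(d_i^*)=0$, and $d_i^*$ minimizes (8). At this state $\theta=0$, $\xi=x^*$ and $e=0$. So it is an equilibrium $w^*$.

Write $\varepsilon(t)=\|x(t)-x^*\|$. By Lemma 3, this is nonincreasing.

*Step 1: The output error controls the state.* At $x=x^*$, the function (8) is strongly convex with a modulus independent of $b$. This is clear if $\delta_i=0$. If $\delta_i>0$, its separable part is convex, with second derivative at least $(1+R)^{-2}$ in every coordinate outside the support $S$ of $s_i$. The form
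$$\|\Phi h\|^2+(1+R)^{-2}\sum_{j\notin S}h_j^2$$
is positive definite, because the columns on $S$ are independent. Only finitely many sets $S$ occur, so the modulus is uniform.

The $d_i$-equation is Lipschitz in $x$. Together with (10), this gives, for almost every $t$,
$$\frac{d}{dt}\|d_i-d_i^*\|\le-c\|d_i-d_i^*\|+C\varepsilon,\qquad \frac{d}{dt}\|y\|\le-c\|y\|+C(\varepsilon+\theta).$$
Moreover, $\theta\le C(\varepsilon+\sum_i\|d_i-d_i^*\|)$. Integrating, and decreasing $c$ if needed, we obtain for $t\ge t_0$
$$\|w(t)-w^*\|\le C_1\exp(-c(t-t_0))\,\|w(t_0)-w^*\|+C_1\varepsilon(t_0). \tag{11}$$
In particular, $\|w(t)-w^*\|\le2C_1\|w(0)-w^*\|$.

*Step 2: Small velocity implies small output error.* Take observations $b_\nu\in\mathcal A$ and states $w_\nu$ such that $w_\nu-w_\nu^*$ is bounded and $F_\Phi(w_\nu,b_\nu)\to0$. We claim that $x_\nu-x_\nu^*\to0$. We omit the index $\nu$.

The quantities $x-\xi$, $y$, $\theta$ and $e$ are Lipschitz in $w$ and vanish at $w^*$. So they are bounded, and so are $Q$ and $\xi-x^*$. We have $e=\dot y\to0$. Then $\dot x\to0$ forces $x-\xi\to0$, and hence $\Phi x-b\to0$. Passing to subsequences, it suffices to treat two cases.

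Suppose first that $\theta$ is bounded away from zero. By (2) and the subgradient inequality,
$$\theta(\|\xi\|_1-\|x^*\|_1)\le(x-\xi)^T(\xi-x^*)-y^Te\to0 .$$
Now (9) gives $\xi-x^*\to0$, and the claim follows.

Suppose instead that $\theta\to0$. Then $a_{k+1}\to0$ and $g_i-\Phi^T\Phi d_i\to0$ for every $i$. Call a pattern $s$ *certified* if $\partial\|s\|_1$ meets the range of $\Phi^T$. There are finitely many patterns, and each $\partial\|s\|_1$ is compact. So (6) gives
$$\|g_i-\Phi^T\Phi d_i\|\ge c\,\delta_i$$
whenever $\delta_i>0$ and $s_i$ is not certified.

Let $\hat x$ be the sum of the nonzero layers $\sigma_i$ whose patterns are certified. The other layers tend to zero, and so does $a_{k+1}$. Hence $x-\hat x\to0$ and $\Phi\hat x-b\to0$. The patterns $s_i$ are nested, so $\hat x$ is zero or has a certified pattern. Thus, for some $\lambda\in D$,
$$\|\hat x\|_1=\lambda^T\Phi\hat x\le\|x^*\|_1+R\|\Phi\hat x-b\| .$$
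By (9), $\hat x-x^*\to0$. This proves the claim.

*Step 3: The error halves in a uniform time.* We claim that there is an $L$ such that
$$\varepsilon(L)\le\frac{\|w(0)-w^*\|}{4C_1} \tag{12}$$
for all $b\in\mathcal A$ and all initial states.

Otherwise, by homogeneity, there are trajectories with $\|w_\nu(0)-w_\nu^*\|=1$ and $\varepsilon_\nu(L_\nu)>1/(4C_1)$, where $L_\nu\to\infty$. The hypotheses of Lemma 4 hold by Theorem 3, Step 1 and Lemma 3. So along a subsequence there are $t_\nu\le L_\nu$ with $\dot w_\nu(t_\nu)\to0$. Step 2 gives $\varepsilon_\nu(t_\nu)\to0$. This contradicts the monotonicity of $\varepsilon_\nu$.

Choose $L'$ with $2C_1^2\exp(-cL')\le1/4$. Applying (11) with $t_0=L$, and using (12), we get
$$\|w(L+L')-w^*\|\le\tfrac12\|w(0)-w^*\| .$$
Iteration proves the estimate with $K=4C_1$ and $\rho=(\log2)/(L+L')$. The estimate also shows that $w^*$ is the only equilibrium. $\blacksquare$

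Combining the lower bound with the construction gives the exact count.

**Corollary 1:** *Let $\Phi$ be $k$-good, with $1\le k<n-m$. Consider the exact networks that, for this $\Phi$, are globally asymptotically stable at every $k$-sparse signal. Among those with $p\le n-m$, the least number of feedback crossbars is exactly $k+1$. With no restriction on $p$, the least number of crossbar synapses lies between $(k+1)mn$ and $2(k+1)mn$.*

Proof: Every observation of level $1,\dots,k$ is regular. If $p\le n-m$, Theorem 1 gives $q\ge k+1$. Otherwise $p>k+1$. Theorems 3 and 4 give the upper bounds. $\blacksquare$

## VI. Conclusion

In the crossbar model, exactness and global asymptotic stability on all $k$-sparse signals together cost $\Theta(kmn)$ synapses, for $k$-good dictionaries with $k<n-m$. Extra neurons and other continuous activation functions cannot reduce this order. At that cost, the convergence proved in [1] can be strengthened to exponential stability that is uniform in the signal.

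The lower bounds concern the whole state rather than the output alone. They require exactness for all dictionaries, so they do not cover circuits that are correct for only one dictionary or only a restricted class, such as those with unit-norm columns. For $q\ge2$, their proofs use signals whose nonzero entries may differ greatly in size.

Two questions remain open. The constants $K$ and $\rho$ come from a compactness argument, and explicit bounds under the restricted isometry property would be useful. For uniform settling alone, Theorems 2 and 4 place the threshold at $q=k$ or $q=k+1$, and we have not determined which.
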